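# The Minimax Regret of Preselection Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the preselection bandit problem of Bengs and Hüllermeier, a learner repeatedly offers $l$ out of $n$ arms to a user, who picks one according to a Plackett-Luce model with degree of preciseness $\gamma$. The learner sees the pick but never its utility. The best known regret bound is $\sqrt{nT\log T}$ times a power of the inverse smallest score, with an exponent that grows in both $\gamma$ and $1/\gamma$. We determine the minimax regret up to universal constants, for every horizon, every $\gamma$ and every $l\le n/2$. For arbitrary positive scores and $T\ge n$, it is of order
$$\min\Big\{T,\ \frac nl+\Big(\frac1\gamma+\min\Big\{1,\frac{\log l}{\gamma}\Big\}\Big)\sqrt{nT}\Big\}.$$
We also find the rate under any lower bound $\theta_{\min}\le1/2$ on the scores. One algorithm attains all these rates without knowing $T$ or $\theta_{\min}$.

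## 1. Introduction

Preference-based bandits replace numerical rewards with comparisons between arms. In the Preselection Bandit (Pre-Bandit) problem of Bengs and Hüllermeier (2020), an agent offers a shortlist and a noisy selector makes the final choice. The agent earns the latent utility of the chosen arm. The best shortlist need not consist of the best arms, because very weak arms can act as decoys that leave the choice to a strong one.

For the *restricted* variant, where every shortlist has size $l$, their main theorem bounds the regret of the TRCB algorithm by
$$C\,\gamma^{-1}\,\theta_{\min}^{-(6+2\gamma+|1-1/\gamma|)}\sqrt{nT\log T},\tag{1}$$
where $\theta_{\min}$ is a known lower bound on the scores. Their lower bound is of order $\min\{1,1/\gamma\}\sqrt{nT}$, for $l\le n/4$. The two bounds differ by $\sqrt{\log T}$ and by a factor exponential in $\gamma$ and $1/\gamma$. Moreover, (1) becomes vacuous as $\theta_{\min}\to0$, which is when decoys are most useful.

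We close all these gaps. Our upper bound has no factor $\log T$ and holds uniformly over all positive scores. Our lower bound matches it in $n$, $l$, $T$, $\gamma$ and $\theta_{\min}$ simultaneously. The lower bound also reveals two effects that the earlier one misses: the regret grows like $1/\gamma$ for imprecise selectors, and learning the best decoys costs an extra factor $\log l$ for precise ones.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 defines the regret and states the lower bound. Section 5 presents the algorithm and its guarantee, and Section 6 concludes. The proofs are in the supplementary material.

## 2. Related Work

To our knowledge, (1) has not been improved. El Mesaoudi-Paul et al. (2020) study a contextual version with a different regret, which vanishes whenever the best arm is offered. Saha and Gopalan (2019b) use the same feedback with regrets that are additive over arms. Cesa-Bianchi and Papini (2026) consider the present objective for $\gamma=1$ with adversarial scores, and show that the regret is then linear even if the total score of the offered set is revealed.

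In MNL-bandits, each item has a known revenue and a no-choice option is always available. If that option has the largest score, regret $\tilde O(\sqrt{nT})$ is attainable (Agrawal et al., 2019) and nearly optimal (Chen and Wang, 2018). Saha and Gaillard (2024) allow scores up to $B$ times that of the no-choice option and obtain $O(\sqrt{\min\{B,n\}\,nT}\log T)$ using adaptive pivots. These results do not cover our problem. Here the revenues are unknown functions of the scores, and a reference arm occupies one of the $l$ slots and may itself cause regret.

Several of our tools come from earlier work:

- Estimating scores relative to a reference arm by rank-breaking follows Saha and Gopalan (2019a) and Bengs and Hüllermeier (2020).
- The linearization of a ratio objective is due to Dinkelbach (1967); see Rusmevichientong et al. (2010) for assortments.
- Bounding the expected failure of optimism in place of a union bound is the idea of MOSS (Audibert and Bubeck, 2009).
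- Taking the reference arm from the previous phase resembles Doubler (Ailon et al., 2014).
- Knockout tournaments of increasing accuracy appear in Falahatgar et al. (2017), and factorial-moment estimates of power sums in Acharya et al. (2017).
- Our Lemma A.1 adapts the averaging argument of Chen and Wang (2018).

The new ingredients are a contraction inequality for the cost of the reference arm, a way to choose and use that arm with no logarithmic loss, and the decoy instances in the lower bound.

## 3. Preliminaries

### 3.1 Basic Setting and Notation

The arms are $[n]=\{1,\dots,n\}$, and $\mathbb A_l$ is the family of their $l$-subsets, where $2\le l\le n$. We write $x(S)=\sum_{i\in S}x_i$, $z_+=\max\{z,0\}$, $\log_+z=(\log z)_+$ and $(N)_k=N(N-1)\cdots(N-k+1)$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.2 The Plackett-Luce Model

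When offered $S$, the selector chooses $i\in S$ with probability $q_i(S)=\theta_i/\theta(S)$, independently of the past. The unknown score vector belongs to
$$\Theta=\{\theta\in(0,1]^n:\ \min_i\theta_i\ge\theta_{\min},\ \max_i\theta_i=1\}.$$
We allow any $\theta_{\min}\in[0,1)$. The value $0$ places no restriction on the positive scores.

### 3.3 Degree of Preciseness

Scores and utilities are linked by $\theta_i=v_i^\gamma$, where $\gamma>0$ is known. We put $a=1/\gamma$, so that $v_i=\theta_i^a$.

## 4. The Pre-Bandit Problem

In round $t$, the agent offers $S_t\in\mathbb A_l$ and observes only the chosen arm $i_t$.

### 4.1 Regret Definition

For $x\ge0$ with $x(S)>0$, let $U(S;x)=\sum_{i\in S}x_i^{1+a}/x(S)$. The expected utility of $S$ is $U(S)=U(S;\theta)=\sum_{i\in S}q_i(S)v_i$. With $U^*=\max_{S\in\mathbb A_l}U(S)$, define
$$r(S)=U^*-U(S),\qquad \mathcal R(T)=\sum_{t=1}^Tr(S_t).$$

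Our rates are expressed through
$$D=\min\{1,\,a\log(1/\theta_{\min})\},\qquad b=\min\{D,\,a\log l\},\qquad\kappa=a+b,$$
with $D=1$ if $\theta_{\min}=0$, and
$$\Psi=\min\Big\{T,\ D\min\{T,n/l\}+\kappa\sqrt{T\min\{n,T\}}\Big\}.$$

### 4.2 Most Preferred Subsets

Let $g_\lambda(x)=x(x^a-\lambda)$ for $x\ge0$. This function is convex in $x$ and nonincreasing in $\lambda$, and
$$\sum_{i\in S}g_\lambda(x_i)=x(S)\,\big(U(S;x)-\lambda\big).\tag{2}$$
Thus the optimal sets are those carrying the $l$ largest values $g_{U^*}(\theta_i)$.

Our algorithm keeps a reference arm $p$, the *anchor*, in every offered set. The best utility it can then reach is $U_p^*=\max\{U(S):p\in S\in\mathbb A_l\}$.

**Lemma 4.1.** For every arm $p$, we have $U^*-U_p^*\le\frac12(U^*-v_p)_+$.

Every set $S$ contains an arm with $v_p\ge U(S)$. Anchoring at that arm costs at most $r(S)/2$. Alternating between optimizing the set and renewing the anchor therefore contracts the regret, and the best arm never has to be identified.

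### 4.3 Lower Bounds

**Theorem 4.2.** Let $2\le l\le n/2$, $T\ge1$, $\gamma>0$ and $0\le\theta_{\min}\le1/2$. Every algorithm satisfies
$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal R(T)\ge c\,\Psi.$$

**Remark 1.** Suppose that $\gamma\ge\log l$, $\theta_{\min}\le1/l$ and $T\ge n$. The bound is then at least of order $\gamma^{-1}\log(l)\sqrt{nT}$, so the size of the preselection affects the rate. In the corresponding instances the best arm can be revealed in advance. The difficulty lies entirely in choosing among decoys of score about $1/l$.

## 5. Algorithms

The *Anchored Confidence Bound* (ACB) algorithm combines a rule for selecting anchors with a routine for learning under a fixed anchor.

### 5.1 Selecting an Anchor

The first routine returns an arm of $S$ that is nearly as good as every arm in $A$, and nearly as good as $S$ itself.

> **Algorithm 1: SELECT$(S,A,\beta)$**, for $\emptyset\ne A\subseteq S$ and an integer $\beta\ge4$.
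>
> 1. Offer $S$ for $M=l\beta^2$ rounds. Let $N_i$ be the number of times $i$ is chosen.
> 2. Return $i\in S$ with probability proportional to
> $$\omega_i=\frac{(N_i)_{\beta+1}}{(M)_{\beta+1}}+\mathbf 1\{i\in A\}\frac{(N_i)_\beta}{(M)_\beta}.$$

Some $N_i$ is at least $\beta^2$, so the weights do not all vanish.

The first anchor comes from two tournaments. A *knockout step of arity $d$* splits a list of $s$ arms, with repetitions allowed, into $\lceil s/d\rceil$ groups of at most $d$ entries. It pads each group to a set $S\in\mathbb A_l$ and replaces the group by one arm of $S$.

> **Algorithm 2: INIT**
>
> 1. Starting from the list $[n]$, apply knockout steps $j=1,2,\dots$ of arity $l$ until one entry $o$ remains. For $j\le2$, offer $S$ once and keep the chosen arm. For $j\ge3$, keep SELECT$(S,S,j^2)$.
> 2. Cover $[n]$ by $\nu=\lceil n/(l-1)\rceil$ sets $S\in\mathbb A_l$ containing $o$. Form the list of the arms SELECT$(S,\{o\},4)$.
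> 3. Apply knockout steps $j=1,2,\dots$ of arity $2$ to this list until one entry $p_0$ remains. If $l\ge3$, pad so that $o\in S$. For a group $A$, keep SELECT$(S,A,4j^2)$. Return $p_0$.

### 5.2 Learning with a Fixed Anchor

Let $h_0=\lceil100(1+a)\rceil$. Given an anchor $p$ and an integer $h\ge h_0$, put
$$K=\lceil h_0^{4/3}h^{2/3}\rceil,\qquad\mathcal K=\{K,2K,4K,\dots\},\qquad\delta_k=\max\{h^{1/2}k^{-3/4},\,1/h\}.$$

An arm $i\ne p$ *wins* when it is chosen, and *loses* when it is offered and $p$ is chosen. Let $w_i$ and $w_i'$ count its wins and losses in the current run. When $\min\{w_i,w_i'\}$ first equals some $k\in\mathcal K$, the arm enters *level* $k$, and we set
$$\hat O_{i,k}=w_i/w_i',\qquad I_i=[\hat O_{i,k}e^{-\delta_k},\ \hat O_{i,k}e^{\delta_k}].$$
This interval is kept until the next level. Before it enters level $K$, the arm is *unresolved* and $I_i=\{0\}$. An unresolved arm is *pending* if $w_i'<4lK$. For the anchor, $I_p=\{1\}$.

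> **Algorithm 3: LEARN$(p,h)$.** In each of $nh^2$ rounds, let $P$ be the set of pending arms.
>
> 1. If $|P|\ge l-1$, offer $p$ and $l-1$ pending arms. Such a round is called *crowded*.
> 2. Otherwise, let $(\tilde S,\tilde x)$ maximize $U(S;x)$ over $p\in S\in\mathbb A_l$ and $x\in\prod_iI_i$, with value $\tilde\lambda$. Insert the arms of $P\setminus\tilde S$ into $\tilde S$. Delete equally many arms of $\tilde S\setminus(P\cup\{p\})$, taking those with the smallest $g_{\tilde\lambda}(\tilde x_i)$. Offer the resulting set.

The optimism is two-sided: a strong arm is evaluated at the top of its interval and a decoy at the bottom.

### 5.3 The ACB Algorithm

> **Algorithm 4: ACB.** Obtain $p_0$ from INIT. In phase $m=0,1,\dots$:
>
> 1. Run LEARN$(p_m,h_m)$. Let $\hat S_m$ be the set offered in a uniformly random round of this run.
> 2. Set $p_{m+1}=\text{SELECT}(\hat S_m,\{p_m\},h_m)$ and $h_{m+1}=\lceil3h_m/2\rceil$.

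**Theorem 5.1.** For all $2\le l\le n$, $T\ge1$, $\gamma>0$ and $\theta_{\min}\in[0,1)$,
$$\sup_{\theta\in\Theta}\mathbb E_\theta^{\mathrm{ACB}}\,\mathcal R(T)\le C\,\Psi.$$
Consequently, the minimax regret is of order $\Psi$ whenever $l\le n/2$ and $\theta_{\min}\le1/2$.

Since $\Psi\le\gamma^{-1}(1+2\log(1/\theta_{\min}))\sqrt{nT}$, this improves on (1) throughout its range.

**Remark 2.** The maximization in Algorithm 3 takes polynomially many real operations. By (2), $\tilde\lambda$ is the root of $g_\lambda(1)$ plus the sum of the $l-1$ largest values $\max_{x\in I_i}g_\lambda(x)$, $i\ne p$. Each maximum is attained at an endpoint. The resulting function of $\lambda$ is strictly decreasing and piecewise linear with $O(n^2)$ pieces.

In the *flexible* variant, any nonempty set may be offered. For this variant, Bengs and Hüllermeier give a gap-independent lower bound of order $\min\{1,1/\gamma\}\sqrt T$. The true rate depends on $n$.

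**Corollary 5.2.** If $n\ge2$, $\theta_{\min}\le1/2$ and $T\ge n\max\{1,\gamma^2\}$, the minimax regret of the flexible variant is of order $\min\{T,\sqrt{nT}/\gamma\}$.

## 6. Conclusion

We have determined the minimax regret of the restricted Pre-Bandit problem in all five of its parameters, for $l\le n/2$ and $\theta_{\min}\le1/2$. Outside this range we prove only the upper bound, which cannot be sharp everywhere, since the regret is zero for $l=n$. The rate for $l$ close to $n$, and adaptation to an unknown $\gamma$, remain open.

---

# Supplementary Material

## A. Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Let $g=g_{U^*}$. Since $g(\theta_i)\le\theta_i(1-U^*)\le g(1)$, some optimal set $S^*$ contains an arm $i^*$ of score $1$. The values of $g$ on $S^*$ sum to zero, and $g(1)\ge0$. Hence some $j\in S^*\setminus\{i^*\}$ has $g(\theta_j)\le0$.

If $p\in S^*$, there is nothing to prove. Otherwise, replace $j$ by $p$ to obtain a set $S'$ with $\theta(S')\ge1+\theta_p$. By (2),
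$$U^*-U(S')=\frac{g(\theta_j)-g(\theta_p)}{\theta(S')}\le\frac{\theta_p(U^*-v_p)_+}{1+\theta_p}\le\frac12(U^*-v_p)_+.\qquad\square$$

For the lower bound, put $\varepsilon=\frac14\min\{1,\sqrt{n/T}\}$, so that $T\varepsilon=\frac14\sqrt{T\min\{n,T\}}$.

**Lemma A.1.** Let $l\le n/2$, let $F\subset[n]$ satisfy $s=l-|F|\ge1$, and let $x,y>0$ satisfy $|\log(x/y)|=\varepsilon$. For $G\subseteq[n]\setminus F$, let $\mathbb P_G$ be the law of the interaction when the scores are $1$ on $F$, $x$ on $G$ and $y$ elsewhere. Put $Y_G=\sum_{t\le T}|S_t\setminus(F\cup G)|$. For every algorithm, some $G$ of size $s$ has $\mathbb E_GY_G\ge sT/4$.

*Proof.* Draw $G'\subseteq[n]\setminus F$ of size $s-1$ uniformly. Then draw $i$ uniformly from the $d=n-l+1$ remaining arms, and let $G=G'\cup\{i\}$.

Passing from $G'$ to $G$ multiplies $\theta_i$ by $e^z$, where $|z|=\varepsilon$. In a round where $i$ has choice probability $q$ under $\mathbb P_{G'}$, the Kullback-Leibler divergence is
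$$\log(1+q(e^z-1))-qz\le q(e^z-1-z)\le q\varepsilon^2.\tag{3}$$
For fixed $G'$, the chain rule gives $\sum_i\mathrm{KL}(\mathbb P_{G'},\mathbb P_G)\le T\varepsilon^2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\varepsilon\sqrt{T/(2d)}\le1/4$.

Let $T_j$ be the number of rounds in which $j$ is offered. Let $\mu$ and $\bar Y$ be the averages of $\mathbb E_{G'}T_i$ and $\mathbb E_GY_G$ over $(G',i)$.

First, $Y_G\ge\sum_{j\in G}(T-T_j)$, and $i$ is uniform in $G$ given $G$. Therefore $\bar Y\ge s(T-\mu-T/4)$.

Second, $Y_G=\sum_{j\notin F\cup G}T_j\in[0,lT]$, and the average of $\mathbb E_{G'}Y_G$ is $(d-1)\mu\ge l\mu$. Therefore $\bar Y\ge l(\mu-T/4)$.

Use the first bound if $\mu\le T/2$, and the second otherwise. $\square$

*Proof of Theorem 4.2.* Let $R$ be the worst-case expected regret of the algorithm. We use three families of instances, and the inequality $1-e^{-u}\ge\frac12\min\{1,u\}$.

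*Nearly tied top arms.* Take $F=\emptyset$, $x=1$ and $y=e^{-\varepsilon}>1/2$. A set with $j$ arms outside $G$ has regret at least $\frac jl e^{-\varepsilon}(1-e^{-a\varepsilon})$. Lemma A.1 gives
$$R\ge T\min\{1,a\varepsilon\}/16.\tag{4}$$

*Nearly tied decoys.* We claim that
$$R\ge Tb\varepsilon/288.\tag{5}$$
For $b<15a$ this follows from (4), so assume $b\ge15a$. With $L=\min\{l,1/\theta_{\min}\}$ we have $b=\min\{1,a\log L\}$, and hence $\log L\ge15$. Choose
$$|F|=\lceil l/L\rceil,\qquad x=|F|/l\in[1/L,2/L],\qquad y=xe^\varepsilon<1.$$
These instances lie in $\Theta$, and $s\ge l/2$.

Let $\lambda=U(F\cup G)$. Since $\theta(G)\le\theta(F)$, we have $\lambda\ge(1+x^a)/2$. Since $x\le L^{-1/2}$, we have $1-x^a\ge1-e^{-b/2}\ge b/3$. For $z\in[x,y]$ we have $z^a\le x^a+a\varepsilon$, and so
$$g_\lambda'(z)=(1+a)z^a-\lambda\le a+a\varepsilon-\frac{1-x^a}2\le\frac{5a}4-\frac b6\le-\frac b{12}.$$
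Thus $g_\lambda(y)\le g_\lambda(x)-bx\varepsilon/12$, while $g_\lambda(x)\le g_\lambda(1)$.

A set $S$ with $j$ arms outside $F\cup G$ therefore satisfies $\sum_{i\in S}g_\lambda(\theta_i)\le-jbx\varepsilon/12$. Also $\theta(S)\le|F|+ly\le3lx$. By (2), $r(S)\ge\lambda-U(S)\ge jb\varepsilon/(36l)$, and Lemma A.1 yields (5).

*One hidden arm.* We claim that
$$R\ge cD\min\{T,n/l\}.\tag{6}$$
If $\theta_{\min}\ge1/l$, then $D=b$ and (5) implies (6). Otherwise, choose a positive $x\in[\theta_{\min},1/l]$ with $1-x^a\ge D/2$. Give score $1$ to one uniformly random arm and score $x$ to all others. Then $U^*\ge(1+x^a)/2$, so a set that misses the special arm has regret at least $D/4$.

Until that arm is offered, the choices are uniform and do not depend on its identity. It is thus offered within $t=\min\{T,\lfloor n/(2l)\rfloor\}$ rounds with probability at most $tl/n\le1/2$. This gives $R\ge tD/8$ and proves (6).

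Adding (4), (5) and (6) proves the theorem. $\square$

## B. Proof of Theorem 5.1

### B.1 Notation and relevant terms

Fix $\theta\in\Theta$. For an arm $p$, define
$$b_p=\min\{D,\,a\log(l/\theta_p)\},\qquad\kappa_p=a+b_p,\qquad n_p=n+\theta([n])/\theta_p.$$
Since $b_p\le1$, we have $(1+a)b_p\le\kappa_p$ and $h_0b_p\le101\kappa_p$. Likewise, $h_0b\le101\kappa$. For the arm $o$ found by INIT, put $\bar\theta=\max\{\theta_o,\theta([n])/n\}$.

### B.2 Outline of the proof

The proof rests on four lemmas. The first controls the loss in any set containing the anchor. The other three analyze SELECT, INIT and LEARN.

**Lemma B.1.** If $p\in S\in\mathbb A_l$ and $I\sim q(S)$, then
$$U(S)\ge(\theta(S)/l)^a,\qquad1-U(S)\le b_p,\qquad\big(\mathbb E(1-v_I)^5\big)^{1/5}\le5b_p.$$

**Lemma B.2.** Let $J=\text{SELECT}(S,A,\beta)$.

(i) For each $i\in A$, $\ \mathbb E\big[(\max\{\theta_i,\theta(S)/l\}/\theta_J)^2\big]\le(44|A|)^{2/\beta}$.

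(ii) If $A=\{p\}$ and $\beta\ge a$, then $\mathbb E(U(S)-v_J)_+\le8\kappa_p/\beta$.

**Lemma B.3.** INIT lasts at least $n$ rounds. Its expected regret up to round $T$ is at most $CD\min\{T,n/l\}+Cb\min\{T,n\}$. Moreover, $\mathbb Eb_o\le6b$ and $\mathbb E[(\bar\theta/\theta_{p_0})^2\mid o]\le C$.

**Lemma B.4.** For every arm $p$ and integer $h\ge h_0$, LEARN$(p,h)$ satisfies
$$\mathbb E\sum_{t=1}^{nh^2}\big(U_p^*-U(S_t)\big)\le C\kappa_pn_ph.$$

**Conclusion: Proof of Theorem 5.1.** By Lemma B.2(i), phase $m$ multiplies the conditional expectation of $\theta_{p_m}^{-2}$ by at most $44^{2/h_m}$. Since $\sum_m1/h_m\le3/h_0$, Lemma B.3 shows that $\rho_m=\max\{1,\bar\theta/\theta_{p_m}\}$ satisfies $\mathbb E[\rho_m^2\mid o]\le C$ for all $m$.

We have $n_{p_m}\le2n\rho_m$. Also,
$$\log(l/\theta_{p_m})\le\log(l/\theta_o)+\log\rho_m\le2\rho_m\log(l/\theta_o),$$
so $b_{p_m}\le2\rho_mb_o$. It follows that
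$$\mathbb Eb_{p_m}\le Cb,\qquad\mathbb E[\kappa_{p_m}n_{p_m}]\le C\kappa n.\tag{7}$$

Let $e_m=\mathbb E\,r(\hat S_m)$. The expected regret of the whole of phase $m$ is $(n+l)h_m^2e_m$. By Lemma B.1 and (7), every round of phase $0$ has expected regret at most $Cb$. In particular, $h_0e_0\le C\kappa$.

For $m\ge1$, Lemma 4.1, Lemma B.2(ii) and (7) give
$$\mathbb E[U^*-U^*_{p_m}]\le\tfrac12e_{m-1}+\tfrac12\mathbb E\big(U(\hat S_{m-1})-v_{p_m}\big)_+\le\tfrac12e_{m-1}+C\kappa/h_{m-1}.$$
Lemma B.4 and (7) give $\mathbb E[U^*_{p_m}-U(\hat S_m)]\le C\kappa/h_m$. Since $h_m\le1.6h_{m-1}$, we obtain
$$h_me_m\le0.8\,h_{m-1}e_{m-1}+C\kappa.$$
Thus $h_me_m\le C\kappa$ for all $m$, and phase $m$ costs at most $C\kappa nh_m$.

The phase lengths are deterministic. A phase $m\ge1$ that begins by round $T$ has $nh_{m-1}^2\le T$. The $h_m$ grow geometrically and regret is nonnegative, so these phases cost at most $C\kappa\sqrt{nT}$ in total. Phase $0$ costs at most
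$$Cb\min\{T,2nh_0^2\}\le Cbh_0\sqrt{nT}\le C\kappa\sqrt{nT}.$$
No phase begins unless $T>n$. Adding the cost of INIT and using $\mathcal R(T)\le T$ finishes the proof. $\square$

### B.3 Proofs of the core lemmas

*Proof of Lemma B.1.* Write $q=q(S)$. By convexity, $U(S)=\theta(S)^a\sum_iq_i^{1+a}\ge(\theta(S)/l)^a$. Together with $\theta(S)\ge\theta_p$ and $1-v_i\le D$, this gives the second claim.

For the third, $\theta_I\ge q_I\theta_p$ implies
$$1-v_I\le a\log(l/\theta_p)+a\log_+\frac1{lq_I}.$$
Since $\mathbb P(lq_I<e^{-u})\le e^{-u}$, the last logarithm has $L^5$ norm at most $120^{1/5}<4\log2\le4\log(l/\theta_p)$. Combine this with $1-v_I\le D$. $\square$

*Proof of Lemma B.2.* Write $q=q(S)$, $\hat q_i=N_i/M$ and $Z=\sum_i\omega_i$. The identity $\mathbb E(N_i)_k=(M)_kq_i^k$ gives
$$\mathbb E[Zq_J^{-\beta}]=\sum_iq_i^{-\beta}\,\mathbb E\omega_i=1+|A|.\tag{8}$$

For $k\in\{\beta,\beta+1\}$ we have $(N_i)_k/(M)_k\ge(\hat q_i-\frac1{l\beta})_+^k$. The uniform vector minimizes $\|\cdot\|_{\beta+1}$ among probability vectors on $S$. The triangle inequality therefore gives $\|(\hat q-\frac1{l\beta})_+\|_{\beta+1}\ge(1-1/\beta)\|\hat q\|_{\beta+1}$. Since $(1-1/\beta)^{\beta+1}\ge1/8$,
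$$Z\ge\tfrac18\sum_j\hat q_j^{\,1+\beta}\ge\tfrac18l^{-\beta}.\tag{9}$$

(i) Let $i\in A$ and $X=\max\{\hat q_i,1/l\}$. If $\hat q_i\ge1/l$, then $Z\ge(1-1/\beta)^\beta\hat q_i^\beta$. Together with (9), this shows $Z\ge X^\beta/8$ in all cases. By (8), $\mathbb E(X/q_J)^\beta\le16|A|$.

Next, we claim $\mathbb E(\max\{q_i,1/l\}/X)^\beta\le e$. This is trivial if $q_i\le1/l$. Otherwise, use $MX=\max\{N_i,\beta^2\}\ge(N_i+\beta)/(1+1/\beta)$ and
$$\mathbb E\Big(\frac{Mq_i}{N_i+\beta}\Big)^\beta\le\mathbb E\frac{(M+\beta)_\beta\,q_i^\beta}{(N_i+\beta)_\beta}=\mathbb P\big(\mathrm{Bin}(M+\beta,q_i)\ge\beta\big)\le1.$$

By Cauchy-Schwarz, $\mathbb E(\max\{q_i,1/l\}/q_J)^{\beta/2}\le\sqrt{44|A|}$. Since $\beta\ge4$, Jensen's inequality gives (i).

(ii) Put $\hat W=(\sum_j\hat q_j^{\,1+a})^{1/a}$ and $\hat U=(\theta(S)\hat W)^a$. For $0<u\le1$ we have $(u-v_J)_+\le\log_+(u/v_J)$. Applying this to $u=\min\{U(S),\hat U\}$ gives
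$$(U(S)-v_J)_+\le(U(S)-\hat U)_++a\log_+(\hat W/q_J).$$

By convexity, $U(S)-\hat U\le(1+a)\sum_jv_j(q_j-\hat q_j)$. The sum is a centered sample mean, with variance at most $25b_p^2/M$ by Lemma B.1. Hence $\mathbb E(U(S)-\hat U)_+\le5\kappa_p/\beta$.

As $\beta\ge a$, the power mean inequality with weights $\hat q$, together with (9), gives $\hat W^\beta\le8Z$. By (8), $\mathbb E(\hat W/q_J)^\beta\le16$. Jensen's inequality now gives $\mathbb E\log_+(\hat W/q_J)\le\log(17)/\beta\le3/\beta$. Adding the two bounds proves (ii). $\square$

*Proof of Lemma B.3.* Consider a tournament of arity $d$ on $s$ entries. Step $j$ takes place only if $s>d^{j-1}$, and it then has $\lceil s/d^j\rceil\le s/d^{j-1}$ groups. Part 1 of INIT therefore lasts at most
$$\frac{4n}l+\sum_{j\ge3}nl^{2-j}j^4\le\frac{Cn}l$$
rounds. Since $n/l\le\nu\le4n/l$, part 2 lasts $16l\nu\in[n,64n]$ rounds. Part 3 lasts at most $16l\nu\sum_j2^{1-j}j^4\le Cn$ rounds.

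In each step of part 1, consider the group containing a best entry of the current list. If its set $S$ is offered once, the chosen arm $I$ has $\mathbb E[1/\theta_I]=l/\theta(S)$. For the later steps, use Lemma B.2(i) and Jensen's inequality. Conditioning step by step gives
$$\mathbb E[1/\theta_o]\le l^2\prod_{j\ge3}(44l)^{1/j^2}\le5l^{2.4}.$$
Thus $\mathbb E\log(l/\theta_o)\le6\log l$, and $\mathbb Eb_o\le6b$.

Some set $S$ of the cover in part 2 has $\theta(S)/l\ge\theta([n])/(4n)$. By Lemma B.2(i), its output $J$ satisfies $\mathbb E[(\bar\theta/\theta_J)^2\mid o]\le16\sqrt{44}$. Following the best entry through part 3 multiplies this bound by at most $\prod_j88^{1/(2j^2)}\le C$.

Finally, every round has regret at most $D$. This bounds the cost of part 1, and of all of INIT when $l=2$. When $l\ge3$, all sets in parts 2 and 3 contain $o$, so each of these rounds has expected regret at most $\mathbb Eb_o\le6b$. $\square$

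*Proof of Lemma B.4.* Write $\tau=nh^2$, $O_i=\theta_i/\theta_p$ and $\psi(u)=ue^{(1+a)u}$. Note that
$$\sum_i(1+O_i)=n_p,\qquad h_0^2\le K\le h_0h,\qquad\delta_k\le1/h_0\quad(k\in\mathcal K).$$
All sums over $k$ below range over the geometric sequence $\mathcal K$.

**Step 1: estimation errors.** Fix $i\ne p$. Given the past, and given that $i$ wins or loses in the current round, it wins with probability $O_i/(1+O_i)$. Its wins and losses can thus be read off an infinite i.i.d. sequence. This defines $\hat O_{i,k}$ for every $k$, whether or not that level is reached. We never use independence between different arms.

Realize the sequence by two independent Poisson processes. The $j$th win occurs at time $j\Gamma_j/O_i$ and the $j$th loss at time $j\Gamma'_j$, where $\Gamma_j$ and $\Gamma_j'$ are averages of $j$ standard exponential variables. For $j\ge k$ and $z\ge0$, Chernoff's bound gives
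$$\mathbb P(\pm\log\Gamma_j>z)\le e^{-j(e^{\pm z}-1\mp z)}\le e^{-k\min\{z^2,z\}/3}\le e^{(1-z\sqrt k)/3}.\tag{10}$$
The final bound holds trivially for $z<0$ as well.

Suppose that $\hat O_{i,k}>y:=O_ie^u$.

- If $y\ge1$, win number $j=\lceil yk\rceil$ precedes loss number $k$. Hence $\Gamma_k'/\Gamma_j>e^u$.
- If $y<1$, win number $k$ precedes loss number $j=\lceil k/y\rceil\le(k+1)/y$. Hence $\Gamma_j'/\Gamma_k>e^{u-1/k}$.

The lower tail is symmetric. Applying (10) with $z=(u-1/k)/2$, we find that $\eta_{i,k}=|\log(\hat O_{i,k}/O_i)|$ satisfies
$$\mathbb P(\eta_{i,k}>u)\le7e^{-u\sqrt k/6}.$$
Since $8(1+a)\le\sqrt k/12$, it follows that $\mathbb E\psi(2\eta_{i,k})^4\le Ck^{-2}$.

Put $\zeta_{i,k}=\psi(2\eta_{i,k})\mathbf 1\{\eta_{i,k}>\delta_k\}$. This variable is either zero or at least $\delta_k$, so $\mathbb E\zeta_{i,k}^s\le Ck^{-2}\delta_k^{s-4}$ for $1\le s\le4$. Splitting the sums at $k=h^2$ gives
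$$\sum_k\mathbb E\zeta_{i,k}\le C\sum_{k\le h^2}k^{1/4}h^{-3/2}+C\sum_{k>h^2}k^{-2}h^3\le C/h,\tag{11}$$
$$\sum_kk\,\mathbb E\zeta_{i,k}^{5/4}\le C\sum_{k\le h^2}k^{17/16}h^{-11/8}+C\sum_{k>h^2}k^{-1}h^{11/4}\le Ch^{3/4}.\tag{12}$$

**Step 2: counting choices.** The status of an arm always refers to the start of the round. Let $\chi_t=1$ if $i_t$ is unresolved, or if $i_t=p$ and some arm is pending. Otherwise let $\chi_t=0$.

While unresolved, arm $i$ wins at most $K$ times plus its number of wins before its $K$th loss. This bound has mean $K(1+O_i)$.

Each choice of $p$ in a crowded round gives a loss to $l-1$ pending arms. There are at most $4lKn/(l-1)\le8nK$ such choices. The pending set only shrinks, so a single arm is pending and offered in all uncrowded rounds with $P\ne\emptyset$. Hence $p$ is chosen at most $4lK$ times in those rounds. Altogether,
$$\mathbb E\sum_t\chi_t\le13Kn_p.\tag{13}$$

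Let $\xi_t=3\delta_k+\zeta_{i,k}$ if $i_t=i\ne p$ is at level $k$, and let $\xi_t=0$ otherwise. An arm leaves level $k$ at the latest once it has $k$ further wins and $k$ further losses. By the strong Markov property, its number of wins at that level is bounded by a variable of mean $k(1+O_i)$ that is independent of $\zeta_{i,k}$.

For $k>h^2$ we have $\delta_k=1/h$, and we bound the contribution of these widths using the total number $\tau$ of rounds. Also, $\sum_{k\le h^2}k\delta_k^{5/4}=h^{5/8}\sum_{k\le h^2}k^{1/16}\le Ch^{3/4}$. Together with (12), this gives
$$\mathbb E\sum_t\xi_t^{5/4}\le C\tau h^{-5/4}+Ch^{3/4}\sum_i(1+O_i)\le Cn_ph^{3/4}.\tag{14}$$

**Step 3: splitting the regret.** Multiplying all intervals by $\theta_p$, and $\tilde\lambda$ by $v_p$, changes none of the algorithm's decisions. We use this scale from now on, so that $I_i$ estimates $\theta_i$.

In an uncrowded round, let $\lambda_t$ be the point of $[U(S_t),U_p^*]$ closest to $\tilde\lambda$. In a crowded round, let $\lambda_t=U_p^*$. We bound the sums of $\lambda_t-U(S_t)$ and of $U_p^*-\lambda_t$ separately.

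By Lemma B.1, $\lambda_t\in[1-b_p,1]$. For such $\lambda$ and any real $z$,
$$\begin{aligned}|g_\lambda(\theta_ie^z)-g_\lambda(\theta_i)|&=\theta_i\,\big|(e^z-1)(v_i-\lambda)+e^zv_i(e^{az}-1)\big|\\&\le\theta_i\,\psi(|z|)\,(\kappa_p+1-v_i).\end{aligned}\tag{15}$$

**Step 4: the cost of optimism.** Let $\mathbb E_t$ denote expectation given the past and $S_t$. We claim that
$$\lambda_t-U(S_t)\le\mathbb E_t\big[\xi_t(\kappa_p+1-v_{i_t})+\chi_t(1-v_{i_t})\big].\tag{16}$$
In a crowded round $\chi_t=1$, and the claim is immediate. It remains to consider an uncrowded round with $\lambda_t>U(S_t)$, in which case $\lambda_t\le\tilde\lambda$.

The values $g_{\tilde\lambda}(\tilde x_i)$ sum to zero on $\tilde S$ and vanish on the inserted arms. If all deleted arms have nonpositive values, put $x=\tilde x$. Otherwise $P\ne\emptyset$, and all arms of $S_t\setminus\{p\}$ have nonnegative values; in this case let $x$ be $\tilde x$ with coordinate $p$ set to $0$. In both cases $\sum_{i\in S_t}g_{\tilde\lambda}(x_i)\ge0$, and hence $\sum_{i\in S_t}g_{\lambda_t}(x_i)\ge0$. By (2),
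$$\theta(S_t)\big(\lambda_t-U(S_t)\big)\le\sum_{i\in S_t}\big(g_{\lambda_t}(x_i)-g_{\lambda_t}(\theta_i)\big).$$

A term with $x_i=0$ is at most $\theta_i(1-v_i)$. The anchor's term vanishes if $x_p\ne0$. For an arm at level $k$, apply (15) and
$$\psi(\eta_{i,k}+\delta_k)\le\psi(2\delta_k)+\zeta_{i,k}\le3\delta_k+\zeta_{i,k}.$$
Dividing by $\theta(S_t)$ proves (16).

Now sum (16) over $t$ and apply Hölder's inequality with exponents $5/4$ and $5$. By Lemma B.1, (13) and (14),
$$\begin{aligned}\mathbb E\sum_t\big(\lambda_t-U(S_t)\big)&\le C\kappa_p(n_ph^{3/4})^{4/5}\tau^{1/5}+Cb_p(Kn_p)^{4/5}\tau^{1/5}\\&\le C\kappa_pn_ph+Cb_pn_ph_0^{16/15}h^{14/15}\\&\le C\kappa_pn_ph.\end{aligned}$$
The last step uses $h_0\le h$ and $h_0b_p\le101\kappa_p$.

**Step 5: the failure of optimism.** Fix a set $S^\circ\ni p$ attaining $U_p^*$. Suppose that $\lambda_t<U_p^*$. Then the round is uncrowded and $\lambda_t\ge\tilde\lambda$. Let $x_i$ be the point of $I_i$ closest to $\theta_i$. Since $U(S^\circ;x)\le\lambda_t$, identity (2) gives
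$$\theta(S^\circ)(U_p^*-\lambda_t)\le\sum_{i\in S^\circ\setminus\{p\}}\big(g_{\lambda_t}(\theta_i)-g_{\lambda_t}(x_i)\big).$$
By (15), an arm at level $k$ contributes at most $\theta_i(\kappa_p+1-v_i)\zeta_{i,k}$. An unresolved arm contributes $\theta_i(v_i-\lambda_t)\le\theta_ib_p\mathbf 1\{v_i>U(S_t)\}$.

Let $V_i$ count the uncrowded rounds in which $i$ is unresolved and $v_i>U(S_t)$. Bound $\zeta_{i,k}$ by its sum over all levels, and use (11) and $1-U(S^\circ)\le b_p$. This yields
$$\mathbb E\sum_t(U_p^*-\lambda_t)\le C\kappa_p\tau/h+b_p\max_{i\ne p}\mathbb EV_i.\tag{17}$$

In a round counted by $V_i$, Lemma B.1 implies $\theta_i>\theta(S_t)/l$, and in particular $O_i>1/l$. There are two cases.

- *Arm $i$ is pending.* Then it is offered, and $(1+O_i)/q_i(S_t)\le l+\theta(S_t)/\theta_p\le n_p$. So it wins with probability at least $(1+O_i)/n_p$. Its expected number of wins while unresolved is at most $K(1+O_i)$. The expected number of such rounds is therefore at most $Kn_p$.
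- *Arm $i$ is not pending.* Then loss number $4lK$ preceded win number $K$, which forces $\Gamma_K/\Gamma'_{4lK}>4$. By (10), this event has probability at most $2e^{-K/7}\le C/h$, because $K\ge h^{2/3}$.

Thus $\mathbb EV_i\le Kn_p+C\tau/h\le Ch_0hn_p$, and the right-hand side of (17) is at most $C\kappa_pn_ph$. Together with Step 4, this proves the lemma. $\square$

## C. Proof of Corollary 5.2

In the flexible variant, $U^*=1$.

For the upper bound, run ACB with $l=2$ on the $n$ arms and one fictitious arm, which is removed from every set before it is offered. For fixed $\theta$ and $T$, the expected regret equals the limit, as $z\downarrow0$, of the expected regret on the restricted instance $(\theta,z)$. Indeed, there are finitely many histories, and both the choice probabilities and the regrets converge. Theorem 5.1 with $\theta_{\min}=0$ bounds this limit by $C\min\{T,n+a\sqrt{nT}\}$. The assumption on $T$ gives $n\le a\sqrt{nT}$.

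For the lower bound, let $\varepsilon=\frac14\sqrt{n/T}$. Start from the model in which every score is $e^{-\varepsilon}$, and let instance $i$ raise the score of arm $i$ to $1$. Let $W_i$ be the number of times $i$ is chosen. As in Lemma A.1, inequality (3) and Pinsker's inequality give
$$\frac1n\sum_i\mathbb E_iW_i\le\frac Tn+T\varepsilon\sqrt{\frac T{2n}}\le\frac{3T}4.$$
The expected regret on instance $i$ is $(1-e^{-a\varepsilon})\,\mathbb E_i(T-W_i)$. For some $i$, it is therefore at least $T\min\{1,a\varepsilon\}/8\ge c\min\{T,a\sqrt{nT}\}$. $\square$
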